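# A Short Convergence Proof for LAMB

Claude

*Autonomous unpublished manuscript*

## Abstract

LAMB is a layerwise normalized version of Adam, introduced by You et al. (2020) for training with large batches. Their main theorem gives two nonconvex convergence bounds, one for $\beta_2=0$ and one for $\beta_2>0$. Its proof tracks the coordinates in which the stochastic gradient has the wrong sign. We obtain both bounds from a single inequality, without comparing any signs. The proof consists of a standard descent step, a two-line estimate for vectors, and Jensen's inequality. It gives explicit constants and covers bias correction and every stabilizer $\epsilon\ge 0$. A few more lines extend the $\ell_1$ bound of the case $\beta_2=0$ to every $\beta_2<1$, at the price of a factor $O(1/(1-\beta_2))$ and without assuming bounded gradients.

## 1 Introduction

Large minibatches allow the training of a neural network to be spread over many processors, provided that the optimizer remains stable. LARS (You et al., 2017) and LAMB (You et al., 2020) pursue this stability by normalizing the update of each layer. LARS normalizes a momentum step, and LAMB normalizes an Adam step (Kingma & Ba, 2015).

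LAMB looks awkward to analyze because the minibatch gradient $g_t$ enters its direction $u_t$ three times: in the numerator, in the second moment estimate, and in the layer norm. The expectation of $\langle\nabla f(x_t),u_t\rangle$ is therefore hard to estimate directly. We work with $\langle g_t,u_t\rangle$ instead. Each layer of $u_t$ has norm at most one, so this exchange costs no more than the norm of the noise in each layer. The new quantity has a deterministic lower bound, for which the dependence of $u_t$ on the sample does not matter.

**Contributions.**

- We give a short, self-contained proof of both parts of Theorem 3 of You et al. (2020), with the same step size, batch size and rates (Theorem 1). The whole proof is in Appendices A and B.
- The proof is uniform in $\epsilon\ge0$. The original argument for $\beta_2=0$ treats the update as a scaled sign step, which it need not be when $\epsilon>0$.
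- As by-products, we recover their theorem on LARS and strengthen their bound for $\beta_2>0$ (Theorem 2).

### 1.1 Related Work

The proof of You et al. (2020) follows the analysis of signSGD by Bernstein et al. (2018), which bounds the probability of a wrong sign in each coordinate. Nado et al. (2021) derive a bound for Adam in the manner of the LAMB bound. Guarantees are also available for modified algorithms, including Fed-LAMB (Karimi et al., 2021) and MERIT (Luo et al., 2025). For the LAMB theorem itself, the original proof is the only one we know.

Our descent step, Lemma 1, is not a new idea. Cutkosky & Mehta (2020) prove a pathwise inequality of this kind for normalized SGD. Exchanging the gradient for its estimate is also standard for methods based on a linear minimization oracle, including layerwise methods (Pethick et al., 2025; Riabinin et al., 2025). In those methods the direction maximizes the inner product with the estimate over a fixed norm ball, so that inner product is simply a dual norm. This covers normalized steps and exact sign steps, but not LAMB with $\beta_2>0$ or $\epsilon>0$. Lemma 2 supplies the missing estimate. The intuition for it, that adding $\epsilon$ to a preconditioner turns the step toward the gradient, goes back to Marquardt (1963).

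Peng et al. (2025) simplify the analysis of Adam by viewing its update as a bounded, sign-like step. They control a weighted gradient norm, and their unweighted bounds involve a lower bound on the weights or on their means. We need no such quantity. The use of Cauchy–Schwarz with a bound on $\sum_t\sqrt{v_t}$, which appears here only in Theorem 2, is familiar from the analysis of adaptive methods; see Li et al. (2024) for RMSProp.

## 2 Preliminaries

**Notation.** A vector $x\in\mathbb R^d$ is divided into $h$ layers $x^{(i)}\in\mathbb R^{d_i}$, and $\nabla_i$ is the gradient with respect to layer $i$. The Euclidean norm is $\|\cdot\|$. Products, quotients, roots, absolute values and inequalities of vectors are coordinatewise, with $0/0=0$. We put $N(z)=z/\|z\|$ and $N(0)=0$.

The objective is $f(x)=\mathbb E_{s\sim\mathbb P}[\ell(x,s)]$. It has a minimizer $x^*$, and $\nabla f(x)=\mathbb E[\nabla\ell(x,s)]$. We use the assumptions of You et al. (2020), required for all $x,y,s$, all layers $i$ and all coordinates $j$.

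- **(A1)** $\|\nabla_i\ell(x,s)-\nabla_i\ell(y,s)\|\le L_i\|x^{(i)}-y^{(i)}\|$.
- **(A2)** $\mathbb E\|\nabla_i\ell(x,s)-\nabla_i f(x)\|^2\le\sigma_i^2$ and $\mathbb E\big([\nabla\ell(x,s)-\nabla f(x)]_j^2\big)\le\tilde\sigma_j^2$.
- **(A3)** $|[\nabla\ell(x,s)]_j|\le G$.

Write $\|L\|_1=\sum_iL_i$ and $L_{avg}=\|L\|_1/h$. We use (A1) only through the following inequality, obtained by integrating $\nabla f$ along the segment from $x$ to $y$:

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\sum_{i=1}^h\frac{L_i}{2}\|y^{(i)}-x^{(i)}\|^2.\tag{1}$$

At step $t$, let $g_t$ be the average of $\nabla\ell(x_t,s)$ over $b$ fresh independent samples, and let $e_t=g_t-\nabla f(x_t)$. Averaging divides variances by $b$, so (A2) gives $\mathbb E\|e_t^{(i)}\|\le\sigma_i/\sqrt b$ and $\mathbb E|e_{t,j}|\le\tilde\sigma_j/\sqrt b$. Since $\sum_i\|e_t^{(i)}\|\le\|e_t\|_1$,

$$\mathbb E\sum_{i=1}^h\|e_t^{(i)}\|\le\frac{\nu}{\sqrt b},\qquad \nu:=\min\{\|\sigma\|_1,\|\tilde\sigma\|_1\}.\tag{2}$$

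Let $a$ be uniform on $\{1,\dots,T\}$ and independent of the samples. Then $\mathbb E[g_a\mid x_a]=\nabla f(x_a)$, so by Jensen's inequality

$$\mathbb E\,\Psi(\nabla f(x_a))\le\mathbb E\,\Psi(g_a)\qquad\text{for every convex }\Psi\ge0.\tag{3}$$

## 3 Algorithms

As in the theorems of You et al. (2020), there is no momentum or weight decay: $\beta_1=\lambda=0$ in their notation.

**General Strategy.** Both algorithms have the form

$$x_{t+1}^{(i)}=x_t^{(i)}-\eta\,\phi(\|x_t^{(i)}\|)\,u_t^{(i)},\qquad\text{where}\quad\|u_t^{(i)}\|\le1\quad\text{and}\quad\langle g_t^{(i)},u_t^{(i)}\rangle\ge0.\tag{4}$$

The scaling function satisfies $0<\alpha_l\le\phi\le\alpha_u$. Put $\rho=\alpha_u/\alpha_l$ and $\Delta=f(x_1)-f(x^*)$. Throughout, we take

$$b=T,\qquad\eta=\sqrt{\frac{2\Delta}{\alpha_u^2\|L\|_1T}}.\tag{5}$$

We assume $\Delta>0$, since otherwise the iterates stay at a minimizer and the convergence bounds are trivial.

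**Lemma 1.** *Under (A1), (A2) and (5), every method of the form (4) satisfies*

$$\mathbb E\langle g_a,u_a\rangle\le B:=\rho\left[\sqrt{\frac{2\Delta\|L\|_1}{T}}+\frac{\nu}{\sqrt T}\right].$$

To state squared bounds, we note that

$$\frac{B^2}{h}\le2\rho^2\left(\frac{2\Delta L_{avg}}{T}+\frac{\nu^2}{Th}\right).\tag{6}$$

### 3.1 LARS Algorithm

LARS takes $u_t^{(i)}=N(g_t^{(i)})$, so that $\langle g_t,u_t\rangle=\sum_i\|g_t^{(i)}\|$. Lemma 1 and (3) give $\mathbb E\sum_i\|\nabla_if(x_a)\|\le B$. In view of (6), this is Theorem 2 of You et al. (2020).

### 3.2 LAMB Algorithm

Fix $0\le\beta_2<1$ and $\epsilon\ge0$, and set $v_0=0$. LAMB is the method (4) with

$$v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad\hat v_t=\frac{v_t}{1-\beta_2^t},\qquad u_t^{(i)}=N\!\left(\frac{g_t^{(i)}}{\sqrt{\hat v_t^{(i)}}+\epsilon}\right).\tag{7}$$

The conditions in (4) hold because $g_{t,j}u_{t,j}\ge0$ for every $j$. The original pseudocode uses one symbol for $v_t$ and $\hat v_t$. As in Adam, the corrected value serves only the current step; the original proof relies on this too when it bounds the second moment by $G^2$.

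The following is the main theorem of You et al. (2020). The numerical constants and the ratio $\rho$, which are absorbed there in $O(\cdot)$, are made explicit.

**Theorem 1.** *Assume (A1)–(A3) and (5), and let $d_i=d/h$ for all $i$. For every $\epsilon\ge0$, the iterates of LAMB satisfy the following.*

1. *If $\beta_2=0$, then*
$$\left(\mathbb E\left[\frac{1}{\sqrt d}\|\nabla f(x_a)\|_1\right]\right)^2\le8\rho^2\left(\frac{2\Delta L_{avg}}{T}+\frac{\|\tilde\sigma\|_1^2}{Th}\right).$$

2. *If $\beta_2>0$, then*
$$\mathbb E\|\nabla f(x_a)\|^2\le2\rho\sqrt{\frac{G^2d}{h(1-\beta_2)}}\left[\sqrt{\frac{2\Delta\|L\|_1}{T}}+\frac{\|\tilde\sigma\|_1}{\sqrt T}\right].$$

The same argument leads to a stronger statement, which is not needed for Theorem 1.

**Theorem 2.** *Assume (A1), (A2) and (5), and let $d_i=d/h$ for all $i$. For every $0\le\beta_2<1$ and $\epsilon\ge0$, the iterates of LAMB satisfy*

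$$\left(\mathbb E\left[\frac1{\sqrt d}\|\nabla f(x_a)\|_1\right]\right)^2\le\frac{16\rho^2}{1-\beta_2}\left(\frac{2\Delta L_{avg}}{T}+\frac{\nu^2}{Th}\right).$$

**Discussion on convergence rates.** Theorem 1 bounds the expected gradient norm by $O(T^{-1/2})$ when $\beta_2=0$, but only by $O(T^{-1/4})$ when $\beta_2>0$. You et al. (2020) point out that their second bound is the weaker one and leave its improvement open. Theorem 2 gives $O(T^{-1/2})$ for each fixed $\beta_2$. Under (A3) it implies both parts of Theorem 1 up to a numerical factor, because $\|\nabla f\|^2\le G\|\nabla f\|_1$. It does not show that $\beta_2>0$ is better than $\beta_2=0$, which those authors expect to be the case.

## 4 Conclusion

Layerwise normalization lets one measure the progress of LAMB against the minibatch gradient. Once this is done, both of its convergence bounds follow from one deterministic estimate. Like the original theorem, our results concern large batches without momentum or weight decay.

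# Appendix

## A Proof of Lemma 1

The steps have bounded length, so all expectations below are finite. From $\nabla f(x_t)=g_t-e_t$ and the two conditions in (4),

$$\phi(\|x_t^{(i)}\|)\,\langle\nabla_if(x_t),u_t^{(i)}\rangle\ge\alpha_l\langle g_t^{(i)},u_t^{(i)}\rangle-\alpha_u\|e_t^{(i)}\|.$$

Inserting this in (1) gives

$$f(x_{t+1})\le f(x_t)-\eta\alpha_l\langle g_t,u_t\rangle+\eta\alpha_u\sum_i\|e_t^{(i)}\|+\tfrac12\eta^2\alpha_u^2\|L\|_1.$$

Average over $t$, take expectations, and use (2) and $f(x_{T+1})\ge f(x^*)$:

$$\alpha_l\,\mathbb E\langle g_a,u_a\rangle\le\frac{\Delta}{\eta T}+\frac{\eta\alpha_u^2\|L\|_1}{2}+\frac{\alpha_u\nu}{\sqrt b}.$$

By (5), the right side equals $\alpha_lB$. ∎

## B Proof of Theorem 1

**Lemma 2.** *Let $g,w\in\mathbb R^n$ satisfy $|g|\le\kappa w$ for some $\kappa>0$. Let $\delta\ge0$ and $u=N(g/(w+\delta))$. Then*

$$\sum_{j=1}^n\frac{g_j^2}{w_j}\le2\kappa\sqrt n\,\langle g,u\rangle.$$

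*Proof.* Zero coordinates of $g$ contribute nothing, so we may assume $g\ne0$ and $w>0$. Put $q=g/w$ and $r=g/(w+\delta)$, so that $r=\|r\|u$ and $\|r\|\le\|q\|\le\kappa\sqrt n$. Take the inner product of the identity $g=wr+\delta r$ first with $u$ and then with $q$:

$$\langle g,u\rangle=\langle wr,u\rangle+\delta\|r\|\ge\delta\|r\|,$$

$$\langle g,q\rangle=\langle g,r\rangle+\delta\langle r,q\rangle\le\|r\|\langle g,u\rangle+\delta\|r\|\,\|q\|\le2\|q\|\langle g,u\rangle.\qquad∎$$

*Proof of Theorem 1.* Put $w_t=\sqrt{v_t}$ and $Q_t=\sum_{j=1}^dg_{t,j}^2/w_{t,j}$. By (7), $|g_t|\le w_t/\sqrt{1-\beta_2}$. Since $N$ ignores positive scalar factors,

$$u_t^{(i)}=N\big(g_t^{(i)}/(w_t^{(i)}+\delta_t)\big),\qquad\text{where }\delta_t=\epsilon\sqrt{1-\beta_2^t}.$$

Apply Lemma 2 in each layer, add over the layers, and use Lemma 1:

$$\mathbb E\,Q_a\le2\sqrt{\frac{d}{h(1-\beta_2)}}\;\mathbb E\langle g_a,u_a\rangle\le2\sqrt{\frac{d}{h(1-\beta_2)}}\;B.\tag{8}$$

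Both parts follow from (8) and $\nu\le\|\tilde\sigma\|_1$.

1. If $\beta_2=0$, then $w_t=|g_t|$ and $Q_t=\|g_t\|_1$. By (3), $\mathbb E\|\nabla f(x_a)\|_1\le\mathbb E\,Q_a\le2\sqrt{d/h}\,B$. Divide by $\sqrt d$, square, and use (6).

2. By (A3) and induction on $t$, we have $v_t\le G^2$, and so $\|g_t\|^2\le GQ_t$. By (3), $\mathbb E\|\nabla f(x_a)\|^2\le G\,\mathbb E\,Q_a$, and (8) gives the claim. ∎

## C Proof of Theorem 2

Inequality (8) did not use (A3). Divide the recursion $w_t^2=\beta_2w_{t-1}^2+(1-\beta_2)g_t^2$ by $w_t$ and use $w_t\ge\sqrt{\beta_2}\,w_{t-1}$. This gives

$$w_t\le\sqrt{\beta_2}\,w_{t-1}+(1-\beta_2)\,g_t^2/w_t,$$

which also holds in coordinates where $w_t$ vanishes. Sum over coordinates and over $t\le T$. Since $w_0=0$,

$$\sum_t\|w_t\|_1\le\frac{1-\beta_2}{1-\sqrt{\beta_2}}\sum_tQ_t\le2\sum_tQ_t.$$

By the Cauchy–Schwarz inequality,

$$\sum_t\|g_t\|_1\le\Big(\sum_tQ_t\Big)^{1/2}\Big(\sum_t\|w_t\|_1\Big)^{1/2}\le\sqrt2\,\sum_tQ_t.$$

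Hence (3) gives $\mathbb E\|\nabla f(x_a)\|_1\le\sqrt2\,\mathbb E\,Q_a$. The theorem follows from (8) and (6). ∎

## D Comparison with the Original Proof

Both proofs use (1) and a telescoping sum. Between these two steps, You et al. (2020) expand the first-order term into coordinates and separate the event that $g_{t,j}$ and $[\nabla f(x_t)]_j$ have different signs. They bound the two contributions, convert the indicators into probabilities, and invoke a bound on the probability of a wrong sign. The case $\beta_2=0$ starts from a second estimate, and its remaining steps are left to the reader.

The proof above has no sign events and no tail bound, and the two cases share every step through (8). Its only estimate specific to LAMB is Lemma 2. The two lines of that lemma are needed only to cover $\epsilon>0$. When $\epsilon=0$, it reduces to the identity $\sum_jg_j^2/w_j=\|g/w\|\,\langle g,u\rangle$ together with $\|g/w\|\le\kappa\sqrt n$.
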